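\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Halving the Rank Bound in Symmetric Toeplitz Matrix Completion with Partly Generic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum rank of a real symmetric $n\times n$ Toeplitz matrix subject to $m$ independent linear constraints. Yan, Guo and Xu proved that it is at most $2m$. We show that if $p$ of the constraints are arbitrary and the others are generic, then for every right-hand side the minimum rank is less than $\max\{m,2p\}+12\log_2n$. For $p=0$ it is less than $m+6\log_2n$. Up to a logarithmic term, the known bound is thus halved as soon as half of the constraints are generic. Neither $m$ nor $2p$ can be lowered, and the logarithm cannot be replaced by $o(\log n)$. We also show that the sharp bound for $m$ prescribed diagonals is $2m-1$.
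\end{abstract}

\section{Introduction}

Low rank matrix completion asks for a matrix of smallest rank that agrees with given linear measurements. In signal processing the unknown is often a symmetric Toeplitz matrix $T(x)=(x_{|i-j|})_{i,j=0}^{n-1}$ with $x\in\R^n$. The problem then reads
\begin{equation}\label{prob}
v(B,d)=\min\{\rank T(x):\ x\in\R^n,\ Bx=d\},
\end{equation}
where $B\in\R^{m\times n}$ has rank $m$ and $d\in\R^m$. Prescribing $m$ diagonals is the case in which the rows of $B$ are coordinate vectors.

Minimal rank Toeplitz completions of banded patterns were studied by Woerdeman \cite{Wo}. For general constraints, Yan, Guo and Xu \cite{YGX} proved that $v(B,d)\le 2m$, using trigonometric moments and semi-infinite programming. Yan, Xu and Li \cite{YXL} later obtained a bound of the same form for nonsymmetric Toeplitz matrices. We know of no better published bound for (\ref{prob}). On the other side, the random experiments reported in \cite{YGX} suggest $m$ as a lower bound, and a count of parameters gives the same value. Such a count does not produce real solutions, however. In unstructured completion, real ranks above the generic complex rank can occur on open sets of data, and the general upper bound again loses a factor of two \cite{BBS}.

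This paper determines when the factor two is needed in (\ref{prob}). Suppose that $p$ rows of $B$ are arbitrary, for example prescribed diagonals, and that the other $m-p$ rows are generic, for example Gaussian. Our main result, Theorem \ref{main}, gives
\begin{equation}\label{intro}
v(B,d)<\max\{m,2p\}+12\log_2n\qquad\mbox{for all } d\in\R^m.
\end{equation}
When $p\le m/2$ and $\log n=o(m)$, this replaces $2m$ by $(1+o(1))m$. Each term in (\ref{intro}) is necessary. For every $B$ we have $v(B,d)\ge m$ for generic $d$, which proves the lower bound observed in \cite{YGX}. For $n>2p$, a suitable choice of $p$ rows forces $v(B,d)\ge2p$ on an open set of $d$. When $n$ is a power of two and $m=n-\log_2n+1$, we have $v(B,d)=m+\log_2n-1$ on an open set of pairs $(B,d)$.

The proof of (\ref{intro}) has three steps. We first describe low rank by bilinear equations. An obstruction to nonsingular bilinear maps, due to Astey \cite{As} and Davis \cite{Da}, then gives a nonzero real solution of $Bx=0$ of low rank. Finally, we show that this solution is regular even though $p$ rows are arbitrary, so that perturbing and rescaling it reaches every $d$. The passage from one regular zero to surjectivity is borrowed from real pole placement \cite{Wa,RSW}.

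Section 2 fixes notation and collects the known tools. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

\section{Preliminaries}

This section contains two known results, on Toeplitz matrices and on bilinear maps. We include proofs of the exact forms that we use.

\medskip\noindent\textbf{Notation.} Throughout, $n\ge2$ and $1\le m\le n$. We write $\cP_k$ for the space of real polynomials in $u$ of degree at most $k$, with a fixed Euclidean norm. The exponent of $2$ in a positive integer $j$ is $\nu(j)$, and $\Z_2$ is the ring of $2$-adic integers.

For $x\in\R^n$, define a linear functional on Laurent polynomials by $L_x(z^j)=x_{|j|}$ for $|j|<n$. Substituting $u=(z+z^{-1})/2$ makes $L_x$ a functional on $\cP_{n-1}$. Its value on the $j$th Chebyshev polynomial is $x_j$, so $x\mapsto L_x$ identifies $\R^n$ with the dual space $\cP_{n-1}^*$. In particular, every linear form in $x$ is $x\mapsto L_x(f)$ for a unique $f\in\cP_{n-1}$.

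\begin{mydef}
A property holds for \emph{generic} points of a real vector space if it holds outside the zero set of some nonzero polynomial.
\end{mydef}

All properties considered below are semialgebraic, so they hold generically if and only if they hold almost everywhere. We use the basic dimension theory of semialgebraic sets \cite{BCR}.

\begin{mydef}
Let $0\le r<n$. A \emph{type of order $r$} is a pair $\tau=(\omega,k)$ with
$$\omega\in\{1,\ 1+u,\ 1-u,\ 1-u^2\},\qquad k\in\Z_{\ge0},\qquad 2k+\deg\omega=r.$$
Put $e=k+\deg\omega$. For $0\ne g\in\cP_k$ let
$$E_\tau(g)=\{x\in\R^n:\ L_x(\omega gh)=0\mbox{ for all }h\in\cP_{n-1-e}\},$$
and let $\cE_\tau=\{(g,x):\ g\in\cP_k,\ \|g\|=1,\ 0\ne x\in E_\tau(g)\}$.
\end{mydef}

Multiplication by $\omega g$ is injective, so $\dim E_\tau(g)=e$ for all $g\neq0$. Thus $\cE_\tau$ is a vector bundle over a $k$-sphere with its zero section removed. It is a smooth manifold of dimension $k+e=r$, empty if $r=0$.

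The next lemma is a form of the classical description of Hankel and Toeplitz kernels; see \cite{HR}.

\begin{lem}\label{kernel}
Let $0\le r<n$. Then $\rank T(x)\le r$ if and only if $x\in E_\tau(g)$ for some type $\tau=(\omega,k)$ of order $r$ and some nonzero $g\in\cP_k$.
\end{lem}

\begin{proof}
For $1\le j\le2n-1$ put
$$I_j=\{f\in\R[z]:\ \deg f<j,\ L_x(z^if)=0\mbox{ for }1-n\le i\le n-j\}.$$
This is the kernel of a $(2n-j)\times j$ Hankel matrix of rank $\rho_j=j-\dim I_j$. Transposition gives $\rho_j=\rho_{2n-j}$, and reversing the rows gives $\rho_n=\rank T(x)$. For $1<j<2n-1$ we have $I_j+zI_j\subset I_{j+1}$ and $I_j\cap zI_j=zI_{j-1}$. Hence $\rho_j$ is concave in $j$, and by symmetry it is largest at $j=n$. So $\rank T(x)\le r$ implies $I_{r+1}\ne0$. Conversely, if $0\ne f\in I_{r+1}$, then $f,zf,\dots,z^{n-1-r}f$ lie in $I_n$, and $\rank T(x)\le r$.

The involution $f\mapsto z^rf(1/z)$ preserves $I_{r+1}$. So $I_{r+1}\neq0$ if and only if it contains an eigenvector of this involution. The eigenvectors are the polynomials
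$$f=\pi(z)z^kg(u),\qquad \pi\in\{1,\ 1+z,\ 1-z,\ 1-z^2\},\quad 2k+\deg\pi=r,\quad 0\ne g\in\cP_k.$$
Fix such an $f$, with eigenvalue $\sigma=\pm1$. The span of the $z^i$ with $1-n\le i\le n-1-r$ splits into eigenspaces of $q\mapsto z^{-r}q(1/z)$. If $q$ has eigenvalue $-\sigma$, then $fq$ changes sign under $z\mapsto1/z$, and $L_x(fq)=0$ automatically. The eigenspace of $\sigma$ consists of the elements $q=\pi(1/z)z^{-k}h(u)$ with $h\in\cP_{n-1-k-\deg\pi}$. For these, $fq=\pi(z)\pi(1/z)gh$. In the four cases $\pi(z)\pi(1/z)$ equals $1$, $2(1+u)$, $2(1-u)$ and $4(1-u^2)$. Thus $f\in I_{r+1}$ if and only if $x\in E_\tau(g)$ for the corresponding type.
\end{proof}

A real bilinear map $\beta$ is \emph{nonsingular} if $\beta(g,x)=0$ implies $g=0$ or $x=0$. Part (i) below is a case of the Hopf--Stiefel theorem \cite{Ho}. Part (ii) is a form of the obstruction of Astey and Davis \cite{As,Da}; see \cite[Section 2]{DI} for an account of their method. The ring $D$ in our proof is Drinfeld's ring of level structures \cite{Dr}, in height two at the prime two.

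\begin{lem}\label{bilinear}
\textup{(i)} If there is a nonsingular bilinear map $\R^{a+1}\times\R^{b+1}\to\R^{a+b}$, then $\binom{a+b}{a}$ is even.

\textup{(ii)} Let $a,b\ge s\ge0$ be integers with $M=a+b-3s\ge1$. If there is a nonsingular bilinear map $\R^{2a+1}\times\R^{2b+1}\to\R^{2M}$, then $2^{s+1}$ divides $\binom{M+s}{a-s}$.
\end{lem}

\begin{proof}[Proof of \textup{(ii)}]
\emph{Step 1: an Euler class.} Let $MU^*$ denote complex cobordism, $F$ its formal group law, and $[2](t)=F(t,t)$. Let $y_1,y_2$ be the Euler classes of the complexified tautological line bundles $\gamma_1,\gamma_2$ on $\RP^{2a}\times\RP^{2b}$. Recall that $MU^*(\RP^{2b})=MU^*[y_2]/(y_2^{b+1},[2](y_2))$, which lies in even degrees. The circle bundle $\RP^{2a+1}\times\RP^{2b}\to\mathbb{CP}^a\times\RP^{2b}$ has Euler class $[2](y_1)$. Its Gysin sequence embeds
$$R=MU^*[y_1,y_2]/\big(y_1^{a+1},\,y_2^{b+1},\,[2](y_1),\,[2](y_2)\big)$$
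in $MU^*(\RP^{2a+1}\times\RP^{2b})$. Restriction to $\RP^{2a}\times\RP^{2b}$ is injective in each even degree $j$, because the relative group is $MU^{j-2a-1}(\RP^{2b})=0$.

A nonsingular bilinear map into $\R^{2M}=\mathbb C^M$ gives a nowhere zero section of the sum of $M$ copies of $\gamma_1\otimes\gamma_2\cong\gamma_1\otimes\gamma_2^{-1}$. So $(y_1-_Fy_2)^M=0$. Since $y_1-_Fy_2$ is a unit times $y_1-y_2$, we obtain
\begin{equation}\label{euler}
(y_1-y_2)^M=0\quad\mbox{in }R.
\end{equation}

\emph{Step 2: a change of coefficients.} By Quillen's theorem \cite{Qu}, $F$ is the universal formal group law. Specialize it to the law over $\Z[c]$ of the Weierstrass curve with $a_1=c$, $a_3=1$ and $a_2=a_4=a_6=0$. By \cite[Section IV.1]{Si}, $[2](t)=tf(t)$, where $f(t)=2-ct+O(t^3)$ and the coefficient of $t^3$ is an odd integer. Put
$$D=\Z_2[[c,\xi,\eta]]\Big/\Big(f(\xi),\ \frac{f(\xi)-f(\eta)}{\xi-\eta}\Big).$$
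Modulo the square of the maximal ideal $(2,c,\xi,\eta)$, the two relations are $2$ and $-c$. Therefore $D$ is a complete regular local ring of dimension two, with maximal ideal $\mathfrak m=(\xi,\eta)$ and residue field $\mathbb F_2$. In particular it is a domain.

The elements $\xi$, $\eta$ and $\zeta=\xi-_F\eta$ are roots of $[2](t)$. They are nonzero and distinct, as one sees modulo $\mathfrak m^2$. Hence $f(t)=(t-\xi)(t-\eta)(t-\zeta)U(t)$ in $D[[t]]$. The coefficient of $t^3$ shows that $U(0)$ is a unit. Setting $t=0$ gives $2=\epsilon\,\xi\eta(\xi-\eta)$ for a unit $\epsilon$. By Hensel's lemma, $\epsilon=\mu^3$ for a unit $\mu$. With $X=\mu\xi$ and $Y=\mu\eta$ we get
$$2=\Theta,\qquad\mbox{where }\Theta=XY(X-Y).$$
The resulting map $\Z_2[[X,Y]]/(2-\Theta)\to D$ is onto, since $X,Y$ generate $\mathfrak m$. Both rings are regular local of dimension two, so it is an isomorphism.

\emph{Step 3: a coefficient.} Let $S=\Z_2[X,Y]/(X^{a+1},Y^{b+1})$, a free $\Z_2$-module. Sending $y_1,y_2$ to $\xi,\eta$ defines a ring map $R\to D/(X^{a+1},Y^{b+1})=S/(2-\Theta)$. By (\ref{euler}), $(X-Y)^M=(2-\Theta)P$ for some $P\in S$. As $\Theta$ is nilpotent in $S$, we have
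$$P=\sum_{j\ge0}2^{-j-1}\Theta^j(X-Y)^M\quad\mbox{in }S[1/2].$$
Only the term $j=s$ has degree $a+b$. So the coefficient of $X^aY^b$ in $P$ is $\pm2^{-s-1}\binom{M+s}{a-s}$, and this number lies in $\Z_2$.
\end{proof}

We also use the standard estimate
\begin{equation}\label{val}
\nu\binom Nj\le\max_{0\le i<j}\nu(N-i)\le\log_2N\qquad(1\le j\le N).
\end{equation}
It holds because, for each $t$, the list $N,N-1,\dots,N-j+1$ contains at most one more multiple of $2^t$ than the list $1,\dots,j$.

\section{Upper Bounds for the Optimal Rank}

For a type $\tau$ of order $r$ and a matrix $B\in\R^{w\times n}$, consider the smooth map
$$\Phi_B:\cE_\tau\to\R^w,\qquad \Phi_B(g,x)=Bx.$$
If $\Phi_B$ is onto, then Lemma \ref{kernel} gives $v(B,d)\le r$ for all $d$. The image of $\Phi_B$ is a cone, so it is enough to find one zero at which the differential is onto. We begin with the existence of a zero. Put
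$$\lambda=6\lfloor\log_2n\rfloor,$$
and let $\varepsilon\in\{0,1\}$ be the remainder of $n$ modulo $2$.

\begin{lem}\label{zero}
Let $w\ge1$, and let $r$ be the integer with $w+\lambda-5\le r\le w+\lambda-2$ and $r\equiv\varepsilon\pmod4$. Suppose that $r<n$, and let $\tau=((1+u)^\varepsilon,(r-\varepsilon)/2)$. Then $\Phi_B$ has a zero on $\cE_\tau$ for every $B\in\R^{w\times n}$.
\end{lem}

\begin{proof}
Define the integers
$$s=\lfloor\log_2n\rfloor-1,\qquad a=\frac{r-\varepsilon}4,\qquad M=\frac{n-\varepsilon}2-a,\qquad b=\frac{n-r}2+3s.$$
Then $M=a+b-3s$, $k=2a$ and $n-e=2M>0$. From $w+6s+1\le r<n$ we get $a,b\ge s$ and
$$2b+1=n-r+6s+1\le n-w.$$
Choose a subspace $K\subset\ker B$ of dimension $2b+1$. If $\Phi_B$ has no zero, then the bilinear map
\begin{equation}\label{beta}
\cP_k\times K\to\cP_{n-1-e}^*,\qquad (g,x)\mapsto\big(h\mapsto L_x(\omega gh)\big)
\end{equation}
is nonsingular. The three spaces have dimensions $2a+1$, $2b+1$ and $2M$. By Lemma \ref{bilinear}(ii), $2^{s+1}$ divides $\binom{M+s}{a-s}$. But $0\le a-s\le M+s\le n/2<2^{s+1}$. So either this binomial coefficient is $1$, or (\ref{val}) bounds its exponent of $2$ by $s$. Both cases are contradictory.
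\end{proof}

Next we show that the zeros are regular. For fully generic $B$ this follows from Sard's theorem. With $p$ arbitrary rows, those rows may fail to be independent on some of the spaces $E_\tau(g)$. The point of the next lemma is that the zeros arising from such spaces form a set of dimension at most $e$, which is about $r/2$, whatever the rows are.

\begin{lem}\label{regular}
Let $\tau$ be a type, let $A\in\R^{p\times n}$ have rank $p$, and let $w\ge p$. Suppose that $p=0$ or $w-p\ge e$. Then for almost every $C\in\R^{(w-p)\times n}$, with $B=\binom AC$, the differential of $\Phi_B$ is onto at every zero of $\Phi_B$.
\end{lem}

\begin{proof}
Regard the row space of $A$ as a $p$-dimensional subspace $W\subset\cP_{n-1}$. Partition the unit sphere of $\cP_k$ into the semialgebraic sets
$$G_j=\{g:\ \dim(W\cap\omega g\cP_{n-1-e})=j\},\qquad 0\le j\le p.$$
The annihilator of $E_\tau(g)$ is $\omega g\cP_{n-1-e}$. So for $g\in G_j$ the restriction of $A$ to $E_\tau(g)$ has rank $p-j$. Put
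$$Z_j=\{(g,x)\in\cE_\tau:\ g\in G_j,\ Ax=0\}.$$

Let $j\ge1$ and suppose that $Z_j$ is nonempty. The set
$$\{(g,f):\ g\in G_j,\ 0\ne f\in W\cap\omega g\cP_{n-1-e}\}$$
has dimension $\dim G_j+j$. Its projection to $W$ has finite fibres, since a nonzero polynomial in one variable has finitely many real divisors of norm one. Hence $\dim G_j\le p-j$, and
$$\dim Z_j\le(p-j)+\big(e-(p-j)\big)=e.$$
The part of $Z_j$ with $\|x\|=1$ has dimension at most $e-1$. The triples $(g,x,C)$ with $(g,x)$ in this part and $Cx=0$ therefore form a set of dimension at most
$$e-1+(w-p)(n-1)<(w-p)n.$$
So for almost every $C$, the map $\Phi_B$ has no zero in $Z_j$.

It remains to treat $Z_0$. The set $G_0$ is open, and $A$ maps $E_\tau(g)$ onto $\R^p$ for $g\in G_0$. Thus $(g,x)\mapsto Ax$ is a submersion over $G_0$. Its zero set $Z_0$ is a manifold whose tangent spaces are the kernels of the differential. The map $(C,g,x)\mapsto Cx$ on $\R^{(w-p)\times n}\times Z_0$ is a submersion, because $x\ne0$. By the parametric form of Sard's theorem, for almost every $C$ the origin is a regular value of $(g,x)\mapsto Cx$ on $Z_0$. At a zero of $\Phi_B$ in $Z_0$, the differential of $Ax$ is then onto, and the differential of $Cx$ is onto on its kernel. Hence the differential of $\Phi_B$ is onto.
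\end{proof}

The two lemmas give the main result.

\begin{thm}\label{main}
Let $0\le p\le m\le n$, let $\lambda=6\lfloor\log_2n\rfloor$, and let $A\in\R^{p\times n}$ be any matrix of rank $p$. For generic $C\in\R^{(m-p)\times n}$, the matrix $B=\binom AC$ has rank $m$ and satisfies
$$v(B,d)\le\max\{m,\,2p+\lambda\}+\lambda-2<\max\{m,2p\}+12\log_2n\qquad\mbox{for all }d\in\R^m.$$
For generic $B\in\R^{m\times n}$,
$$v(B,d)\le m+6\lfloor\log_2n\rfloor-2\qquad\mbox{for all }d\in\R^m.$$
\end{thm}

\begin{proof}
For the first statement put $w=\max\{m,2p+\lambda\}$. For the second put $p=0$ and $w=m$. Let $r\le w+\lambda-2$ be the integer of Lemma \ref{zero}. We show that $v(B,d)\le r$. For generic $C$ the matrix $B$ has rank $m$, so $Bx=d$ is solvable. This settles the case $r\ge n$.

Let $r<n$, and let $\tau$ be the type of Lemma \ref{zero}. For the first statement we have
$$e=\frac{r+\varepsilon}2\le\frac{w+\lambda-1}2\le w-p.$$
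So Lemma \ref{regular} applies in both cases. By Fubini's theorem, for almost every $C$ we can append $w-m$ further rows to $B$ so that the resulting matrix $B'\in\R^{w\times n}$ satisfies the conclusion of that lemma.

By Lemma \ref{zero}, $\Phi_{B'}$ has a zero. It is a submersion there, so its image contains a neighbourhood of $0\in\R^w$. Since $\Phi_{B'}(g,tx)=t\Phi_{B'}(g,x)$ for $t>0$, the image is all of $\R^w$. For each $d\in\R^m$ there is therefore a point $(g,x)\in\cE_\tau$ with $B'x=(d,0)$. Then $Bx=d$, and $\rank T(x)\le r$ by Lemma \ref{kernel}.
\end{proof}

For each $m$, the logarithmic term can be dropped for infinitely many $n$.

\begin{thm}\label{odd}
If $\binom{n-\lceil m/2\rceil}{\lfloor m/2\rfloor}$ is odd, then for generic $B\in\R^{m\times n}$ we have $v(B,d)\le m$ for all $d$.
\end{thm}

\begin{proof}
We may assume that $m<n$ and $d\ne0$. Take $k=\lfloor m/2\rfloor$ and the type $\tau=((1+u)^{m-2k},k)$ of order $m$. Since $\dim\cE_\tau=m$, Lemma \ref{regular} with $p=0$ shows that for generic $B$ the zeros of $\Phi_B$ are isolated. The zero set is invariant under scaling of $x$, so it is empty.

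The space $K=B^{-1}(\R d)$ has dimension $n-m+1$, and $n-e=n-\lceil m/2\rceil=k+(n-m)$. By Lemma \ref{bilinear}(i), the map (\ref{beta}) is singular. Thus some $(g,x)\in\cE_\tau$ has $Bx=td$ with $t\in\R$. As $\Phi_B$ has no zero, $t\ne0$. So $x/t$ is feasible, and its Toeplitz matrix has rank at most $m$.
\end{proof}

Without any genericity, the bound of \cite{YGX} can still be lowered by one for prescribed diagonals.

\begin{prop}\label{all}
Let $B$ have rank $m$. If at least one of the vectors $(1,1,1,\dots)^T$ and $(1,-1,1,\dots)^T$ lies outside $\ker B$, then $v(B,d)\le2m-1$ for all $d$. In particular this holds whenever one of the constraints prescribes a diagonal.
\end{prop}

\begin{proof}
The vectors $c(\theta)=(\cos j\theta)_{j=0}^{n-1}$ span $\R^n$, so the vectors $Bc(\theta)$ span $\R^m$. The matrix $T(c(\theta))$ has rank at most two, and rank one for $\theta\in\{0,\pi\}$. By hypothesis there is a basis $Bc(\theta_1),\dots,Bc(\theta_m)$ of $\R^m$ with $\theta_1\in\{0,\pi\}$. Expanding $d$ in this basis gives a feasible matrix of rank at most $1+2(m-1)$.
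\end{proof}

\begin{rem}
Theorem \ref{main} also applies to the nonsymmetric problem of \cite{YXL}. Let $T'$ be an $n\times n$ Toeplitz matrix with diagonals $t_{1-n},\dots,t_{n-1}$. Define $x\in\R^{2n-1}$ by $L_x(u^j)=t_{j-n+1}$ for $0\le j\le2n-2$. This is a linear bijection, and $T'$ has the same rank as $H=(L_x(u^{i+j}))_{i,j=0}^{n-1}$. Suppose that $\rank T(x)\le r<2n-1$ with $r$ odd. Lemma \ref{kernel} gives a nonzero polynomial $\omega g$ such that $\omega g\cP_{n-1-e}\subset\ker H$, where $e=(r+1)/2$. Hence $\rank T'\le(r+1)/2$, an inequality that is trivial for $r\ge2n-1$. It follows that $\rank T'\le\frac12\rank T(x)+1$ always. With $p$ arbitrary independent constraints and $m-p$ generic ones, the minimum rank of $T'$ is therefore at most $\max\{m/2,p\}+6\log_2(2n-1)$.
\end{rem}

\section{Lower Bounds for the Optimal Rank}

We first show that the terms $m$ and $2p$ in Theorem \ref{main}, and the bound in Proposition \ref{all}, cannot be lowered.

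\begin{thm}\label{lower}
\textup{(i)} For every $B$ of rank $m$, we have $v(B,d)\ge m$ for generic $d$.

\textup{(ii)} Let $1\le p\le m$ and $n\ge2p+1$, and let $Ax=(x_{2j}-x_{2j+2})_{j=0}^{p-1}$. For every $B=\binom AC$ of rank $m$, we have $v(B,d)\ge\max\{m,2p\}$ on a nonempty open set of $d$.

\textup{(iii)} Let $n\ge2m-1$ and $Bx=(x_0,x_2,\dots,x_{2m-2})^T$. Then $v(B,d)=2m-1$ on a nonempty open set of $d$.
\end{thm}

\begin{proof}
(i) By Lemma \ref{kernel}, every $d\neq0$ with $v(B,d)\le m-1$ lies in $\Phi_B(\cE_\tau)$ for one of the at most two types of order $m-1$. These sets have dimension at most $m-1$.

(ii) The rows of $A$ span the even polynomials in $\cP_{2p}$ that vanish at $u=1$. So prescribing $Ax$ is the same as prescribing the functional $\delta(f)=L_x((1-u^2)f)$ on the even polynomials $f\in\cP_{2p-2}$. Consider the condition
\begin{equation}\label{pos}
\delta\big(g(u)g(-u)\big)>0\qquad\mbox{for all }0\ne g\in\cP_{p-1}.
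\end{equation}
It is open in $\delta$. It holds for $\delta(f)=\int_0^1f(\mathrm it)\,dt$, where $\mathrm i^2=-1$, because $g(\mathrm it)g(-\mathrm it)=|g(\mathrm it)|^2$.

Suppose that (\ref{pos}) holds and $\rank T(x)\le2p-1$. By Lemma \ref{kernel} there are a sign and a nonzero $g\in\cP_{p-1}$ with $L_x((1\pm u)gh)=0$ for all $h\in\cP_{n-1-p}$. Since $n-1-p\ge p$, we may take $h=(1\mp u)g(-u)$. This contradicts (\ref{pos}). So $v(B,d)\ge2p$ on a nonempty open set, and removing the exceptional algebraic set of (i) proves the claim.

(iii) Now $d$ prescribes $L_x$ on the even polynomials in $\cP_{2m-2}$. If this functional is close to $f\mapsto\int_0^1f(\mathrm it)\,dt$, then
$$L_x\big(\omega(u)g(u)g(-u)\big)>0\qquad\mbox{for all }0\ne g\in\cP_k,$$
both for $(\omega,k)=(1,m-1)$ and, when $m\ge2$, for $(\omega,k)=(1-u^2,m-2)$. These are all the types of order $2m-2$. For each of them $k\le n-1-e$, so $h=g(-u)$ shows that $x\notin E_\tau(g)$. Lemma \ref{kernel} gives $v(B,d)\ge2m-1$, and Proposition \ref{all} gives equality.
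\end{proof}

The case $p=m$ of (ii) shows that the bound $2m$ of \cite{YGX} is attained whenever $n>2m$. By (ii) and (iii), genericity of $d$ alone does not remove the factor two.

To show that the logarithm is needed, we construct large spaces of nonsingular Hankel matrices. For a real or complex functional $L$ on $\cP_{2N-2}$, write $H_N(L)=(L(u^{i+j}))_{i,j=0}^{N-1}$. The doubling step below follows the pattern used by Adams, Lax and Phillips \cite{ALP} for unstructured matrices. The additional work is to keep the Hankel structure.

\begin{lem}\label{hankel}
For every $N\ge1$ there is a subspace $V\subset\cP_{2N-2}^*$ of dimension $\nu(N)+1$ such that $H_N(L)$ is nonsingular for all $0\ne L\in V$.
\end{lem}

\begin{proof}
Let $J(f)=\int_0^1f(u)\,du$. The matrix $H_N(J)$ is positive definite, so $V=\R J$ works for odd $N$. Given $V$ for $N$, we construct a space for $2N$ whose dimension is larger by one.

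For $0\ne(L,t)\in V\oplus\R$, put $\ell_\pm=L\pm\mathrm itJ$ on $\cP_{2N-2}$. Both matrices $H_N(\ell_\pm)$ are nonsingular. Indeed, suppose that $H_N(\ell_\pm)y=0$ with $0\ne y\in\mathbb C^N$. The imaginary part of $y^*H_N(\ell_\pm)y$ is $\pm t\,y^*H_N(J)y$, so $t=0$. Then $H_N(L)$ is singular, so $L=0$, a contradiction.

Extend $\ell_\pm$ complex linearly to all polynomials, with $\ell_\pm(u^j)=0$ for $j>2N-2$. For $\eta>0$ define
$$\Lambda(f)=\ell_+\big(f(\mathrm i+\eta u)\big)+\ell_-\big(f(-\mathrm i+\eta u)\big),\qquad f\in\cP_{4N-2}.$$
The two terms are conjugate, so $\Lambda$ is real. It depends linearly on $(L,t)$. Consider the $2N$ complex polynomials
$$b_j^\pm(u)=\Big(\frac{u\mp\mathrm i}{\eta}\Big)^j\Big(\frac{u\pm\mathrm i}{\pm2\mathrm i}\Big)^N,\qquad0\le j<N,$$
all of degree less than $2N$. As $\eta\to0$, we have coefficientwise
$$b_j^\pm(\pm\mathrm i+\eta u)\to u^j,\qquad b_j^\pm(\mp\mathrm i+\eta u)=O(\eta^{N-j})\to0.$$
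So the Gram matrix of these polynomials for the complex bilinear form $(f,h)\mapsto\Lambda(fh)$ tends to $H_N(\ell_+)\oplus H_N(\ell_-)$. The convergence is uniform for $(L,t)$ on the unit sphere of $V\oplus\R$. For one sufficiently small $\eta$, the Gram matrix is therefore nonsingular for all $(L,t)\ne0$. It equals $Q^TH_{2N}(\Lambda)Q$, where $Q$ is the square matrix of coefficients of the $b_j^\pm$. Hence $H_{2N}(\Lambda)$ is nonsingular. In particular $(L,t)\mapsto\Lambda$ is injective, and its image is the required space.
\end{proof}

\begin{thm}\label{log}
Let $n$ be even and $m=n-\nu(n)+1$. There is a nonempty open set of pairs $(B,d)\in\R^{m\times n}\times\R^m$ on which
$$v(B,d)=m+\nu(n)-1.$$
In particular, taking $n$ to be a power of two, the logarithmic terms in Theorem \ref{main} cannot be replaced by any function of $n$ that is $o(\log n)$.
\end{thm}

\begin{proof}
Let $N=n/2$, and take $V$ from Lemma \ref{hankel}, so that $\dim V=\nu(n)$. For $\eta>0$ and $L\in V$, define $x\in\R^n$ by
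$$L_x(u^j)=\eta^jL(u^j)\quad(0\le j\le n-2),\qquad L_x(u^{n-1})=0.$$
These vectors form a subspace $K$ of dimension $\nu(n)$. In the basis $(u/\eta)^j$ of $\cP_{N-1}$, each of the two forms $(g,h)\mapsto L_x((1\pm u)gh)$ has matrix $H_N(L)+O(\eta\|L\|)$. Fix $\eta$ so small that both forms are nondegenerate for all $L\ne0$. The types of order $n-1$ are $(1\pm u,N-1)$. By Lemma \ref{kernel}, $T(x)$ is nonsingular for all $0\ne x\in K$.

The space $K$ has codimension $m-1$. Choose $B_0$ of rank $m$ whose first $m-1$ rows have common kernel $K$, and let $d_0=(0,\dots,0,1)^T$. Then $B_0^{-1}(\R d_0)=K$. For $(B,d)$ near $(B_0,d_0)$, the subspace $B^{-1}(\R d)$ has the same dimension and is near $K$. By compactness of the unit sphere, its nonzero elements also give nonsingular Toeplitz matrices. Every solution of $Bx=d$ is such an element. Hence $v(B,d)=n=m+\nu(n)-1$.
\end{proof}

\section{Conclusion}

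With $p$ arbitrary and $m-p$ generic constraints, the optimal rank in (\ref{prob}) is less than $\max\{m,2p\}+12\log_2n$ for every right-hand side. For $n>2p$ this determines the worst case up to the logarithmic term. For generic $(B,d)$ the optimal rank lies between $m$ and $m+6\log_2n$. It equals $m$ under the parity condition of Theorem \ref{odd}, and it can be as large as $m+\log_2n-1$ on an open set.

Two questions remain open. The examples in Theorem \ref{log} have $m$ close to $n$, and we do not know whether $\log n$ can be replaced by $\log m$ in Theorem \ref{main}. This matters when $n$ is exponentially large in $m$, where our bound may exceed $2m$. Also, Lemma \ref{zero} is an existence statement, and we do not know an efficient algorithm that finds a matrix of the guaranteed rank.

\end{document}
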